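# A direct hardness proof for three-dimensional assignment with product costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For three sequences of $n$ nonnegative rationals, consider the problem of minimizing $\sum_{i=1}^n a_i b_{\phi(i)} c_{\psi(i)}$ over permutations $\phi$ and $\psi$. Burkard, Rudolf and Woeginger proved that its decision version is NP-complete and that, for each fixed $k\geqslant 1$, approximation within a factor of $n^k$ is NP-hard. Their proof rests on the strong NP-completeness of numerical three-dimensional matching. We prove both statements without that theorem, by one short reduction from ordinary three-dimensional matching. Each of the three sequences is given by a single formula. The same reduction covers the bottleneck version.

*Keywords:* Axial assignment problems; Product costs; Three-dimensional matching; NP-completeness; Inapproximability

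## 1. Introduction

With arbitrary cost coefficients, the axial three-dimensional assignment problem is NP-hard because it contains Karp's three-dimensional matching problem, 3DM [6]. Burkard, Rudolf and Woeginger [2] studied the special case in which the coefficients are products of nonnegative numbers. Here a pair of permutations of $\{1,\dots,n\}$ has the cost

$$f(\phi,\psi)=\sum_{i=1}^n a_i b_{\phi(i)} c_{\psi(i)}.$$

They showed that $f$ is maximized by sorting. Their main theorem [2, Theorem 3.1] says that minimizing $f$ is NP-hard, even up to any fixed polynomial factor.

The proof in [2] starts from numerical three-dimensional matching, N3DM, in which three lists of integers are to be matched into triples of equal sum. It uses these integers as exponents, and therefore needs N3DM to be NP-complete in the *strong* sense [5, Problem SP16]. All the work of encoding a combinatorial problem by small numbers lies in that cited result.

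The classical route to it follows the treatment of 3-Partition by Garey and Johnson [5, Theorems 4.3 and 4.4]. Bosboom et al. [1] write it out for N3DM, in a version that also preserves the number of solutions. They first reduce 3DM to a numerical problem in four dimensions. They then pass to three dimensions by means of quadratically many pairing numbers and a check of twelve forms of triples. Recently Chen and Hall [3] gave approximation-preserving reductions from bounded 3DM to the maximization version of N3DM, among them a pair construction with six coordinates. Closest in approach to this note, Dhar et al. [4, Appendix A] reduce 3DM directly to 3-Partition. They represent each given triple by two numerical triples, which are synchronized by connector gadgets.

We go from 3DM to the product problem in one step, with no pairing numbers, connectors or fillers, and no case analysis of triples. Each given triple becomes a 3-cycle of a permutation $\sigma$. Synchronization then comes from one observation: *a map that agrees with $\sigma$ on a set $P$ and fixes all other points is a permutation exactly when $P$ is a union of cycles of $\sigma$.* The only result used without proof is the NP-completeness of 3DM.

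Three ideas are borrowed. Exponentiation to the base $n^{k+1}$, with the resulting gap, is from [2]. Distinguishing one occurrence of each element is the device of "actual" and "dummy" copies in [5, Theorem 4.3]. The use of a cycle to force an all-or-nothing choice is familiar from the truth-setting components in [5, Theorem 3.2]. Our contribution is the encoding that combines them.

Section 2 recalls, for completeness, why maximization is easy. Section 3, which is independent of it, contains the new proof.

## 2. The maximization problem

The following inequality is classical (see Lorentz [7]), and the argument below is standard. It appears as Lemma 2.2 in [2].

**Proposition 2.1.** *If $(a_i)$, $(b_i)$ and $(c_i)$ are nonnegative and nondecreasing, then $f(\phi,\psi)\leqslant\sum_{i=1}^n a_ib_ic_i$ for all permutations $\phi,\psi$.*

**Proof.** Both sides are linear in each sequence, and each sequence is a nonnegative combination of sequences $(0,\dots,0,1,\dots,1)$. So it suffices to treat three such sequences, with $r$, $s$ and $t$ ones. The right side is then $\min\{r,s,t\}$, and the left side is the size of an intersection of three sets of sizes $r$, $s$ and $t$. □

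## 3. NP-completeness by a direct reduction

We now prove the main theorem of [2]. Numbers are encoded in binary.

**Theorem 3.1** (Burkard, Rudolf and Woeginger [2]). *For inputs consisting of three sequences $(a_i)$, $(b_i)$, $(c_i)$ of $n$ nonnegative rationals, the following hold.*

(i) *Given also a rational bound $S$, deciding whether $f(\phi,\psi)\leqslant S$ for some permutations $\phi,\psi$ is NP-complete.*

(ii) *For every fixed $k\geqslant 1$, approximating the minimum of $f$ within a factor of $n^k$ is NP-hard.*

**Proof.** The problem in (i) lies in NP, with $(\phi,\psi)$ as a certificate. We reduce from 3DM, which is NP-complete [6].

*Instance:* Disjoint sets $X,Y,Z$ of size $q\geqslant1$ each, and a set of triples $T\subseteq X\times Y\times Z$.

*Question:* Does $T$ contain a *perfect matching*, that is, a subset in which every element of $X\cup Y\cup Z$ occurs exactly once?

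We may assume that every element occurs in some triple, since otherwise the answer is no. Name the elements $1,\dots,3q$. Write the triples one after another, each in the order $x,y,z$, to obtain a list $v_1,\dots,v_n$ with $n=3|T|\geqslant 3q$. Put $\delta(v)=1$ for $v\in X\cup Y$ and $\delta(v)=-2$ for $v\in Z$. Then $\sigma(i)=i+\delta(v_i)$ defines the permutation

$$\sigma=(1\;2\;3)(4\;5\;6)\cdots(n-2\;\;n-1\;\;n),$$

whose cycles correspond to the triples of $T$.

Let $F$ be the set of positions at which an element appears for the first time. Put $s_i=\delta(v_i)$ for $i\in F$, and $s_i=0$ otherwise. Rounding up, we may take $k$ to be an integer. With $R=n^{k+1}$, define

$$a_i=R^{\,i+2nv_i},\qquad b_i=R^{\,s_i-2nv_i},\qquad c_i=R^{-i},\qquad S=n. \tag{1}$$

All exponents are less than $3n^2$ in absolute value, so these numbers can be computed in polynomial time.

For any $\phi$ and $\psi$, the $i$th term of $f(\phi,\psi)$ is $R^{e_i}$, where

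$$e_i=2n\,\bigl(v_i-v_{\phi(i)}\bigr)+\bigl(i+s_{\phi(i)}-\psi(i)\bigr).$$

The second bracket has absolute value at most $n+1<2n$. Hence $e_i=0$ exactly when both brackets vanish. By the definitions of $s$ and $\sigma$, all the $e_i$ therefore vanish if and only if

(a) $v_{\phi(i)}=v_i$ for all $i$, and

(b) $\psi$ agrees with $\sigma$ on $\phi^{-1}(F)$ and fixes all other positions.

We show that permutations satisfying (a) and (b) exist if and only if $T$ contains a perfect matching.

(if) Let $P$ be the set of positions occupied by the triples of a perfect matching. Every element has exactly one position in $P$ and exactly one in $F$. Let $\phi$ exchange these two positions whenever they differ, and fix everything else. Then (a) holds and $\phi^{-1}(F)=P$. Since $P$ is a union of cycles of $\sigma$, condition (b) defines a permutation $\psi$.

(only if) Put $P=\phi^{-1}(F)$. Every element has exactly one position in $F$, and so by (a) exactly one in $P$. By (b), the permutation $\psi$ fixes each position outside $P$, whence $P=\psi(P)=\sigma(P)$. Thus $P$ is a union of cycles of $\sigma$, and the corresponding triples form a perfect matching.

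If $T$ contains a perfect matching, we therefore obtain an assignment of cost $n=S$. If it does not, every assignment has some $e_i\neq0$. The $e_i$ are integers, and

$$\sum_{i=1}^n e_i=\sum_{i=1}^n s_i=q+q-2q=0, \tag{2}$$

so some $e_i$ is at least $1$. The other terms being positive, every assignment then costs more than $R=n^kS$. A decision algorithm for (i), or an approximation within a factor of $n^k$, would distinguish the two cases. □

To illustrate the construction, let $X=\{1,2\}$, $Y=\{3,4\}$, $Z=\{5,6\}$, and take the triples $(1,3,5)$, $(1,4,5)$, $(2,3,6)$. The last two form a perfect matching, which gives $\phi=(1\;4)(2\;8)(3\;6)$ and the following values.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $v_i$ | 1 | 3 | 5 | 1 | 4 | 5 | 2 | 3 | 6 |
| $s_i$ | 1 | 1 | −2 | 0 | 1 | 0 | 1 | 0 | −2 |
| $s_{\phi(i)}$ | 0 | 0 | 0 | 1 | 1 | −2 | 1 | 1 | −2 |
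| $\psi(i)=i+s_{\phi(i)}$ | 1 | 2 | 3 | 5 | 6 | 4 | 8 | 9 | 7 |

The bottleneck result [2, Theorem 3.2] follows from the same instance.

**Theorem 3.2.** *Both parts of Theorem 3.1 remain true when $f(\phi,\psi)$ is replaced by $\max_i a_ib_{\phi(i)}c_{\psi(i)}$.*

**Proof.** Membership in NP is as before. Use the sequences in (1) with the bound $S=1$. If $T$ contains a perfect matching, some assignment has all terms equal to $1$. Otherwise every assignment has a term of size at least $R>n^k$. □

Two remarks on the construction close the section.

**Remark 1.** Multiplying all entries of the three sequences by $R^{3n^2}$ makes them positive integers and multiplies every cost by $R^{9n^2}$. Both theorems thus hold for positive integer inputs as well.

**Remark 2.** The result on which [2] relies is itself a by-product of the proof. Add $3n^2$ to every exponent in (1). This gives three lists of $n$ positive integers below $6n^2$, possibly with repetitions, whose total is $9n^3$ by (2). They can be matched into triples of sum $9n^2$ exactly when all $e_i$ can be made zero, that is, exactly when $T$ contains a perfect matching. Hence N3DM is NP-complete in the strong sense.

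## 4. Conclusion

The NP-completeness and the $n^k$-inapproximability of three-dimensional assignment with product costs follow directly from 3DM through the three sequences in (1). The two permutations share the work: $\phi$ selects one occurrence of each element, and the bijectivity of $\psi$ forces the selected occurrences to make up whole triples. No hardness result for a numerical problem is needed.

## References

[1] J. Bosboom, E.D. Demaine, M.L. Demaine, A. Hesterberg, R. Kimball and J. Kopinsky, Path puzzles: Discrete tomography with a path constraint is hard, arXiv:1803.01176 (2018).

[2] R.E. Burkard, R. Rudolf and G.J. Woeginger, Three-dimensional axial assignment problems with decomposable cost coefficients, Discrete Appl. Math. 65 (1996) 123–139.

[3] Z.-L. Chen and N.G. Hall, Symmetric numerical three-dimensional matching: Intractability and inapproximability, arXiv:2608.01256 (2026).

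[4] A. Dhar, D. Kar, S. Kisfaludi-Bak, H. Le, B. Lewandowski and K. Węgrzycki, Metric planarity testing is hard, arXiv:2610.15682 (2026).

[5] M.R. Garey and D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness (Freeman, San Francisco, CA, 1979).

[6] R.M. Karp, Reducibility among combinatorial problems, in: R.E. Miller and J.W. Thatcher, eds., Complexity of Computer Computations (Plenum Press, New York, 1972) 85–103.

[7] G.G. Lorentz, An inequality for rearrangements, Amer. Math. Monthly 60 (1953) 176–179.
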